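# The Information Cost of Learning beyond Pointwise Losses: Arity Enters the Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Information-theoretic generalization bounds have recently been extended to losses that take $m$ samples at once. They decay as $\sqrt{m/n}$ provided that the learner retains little information about its data. For pointwise VC classes, an accurate learner of this kind always exists. We ask whether this remains true beyond pointwise learning, and determine the answer up to logarithmic factors. For binary losses of slicewise VC dimension $d$, the minimax excess risk has order $\sqrt{d/n}$ for every fixed $m$. We show that for $m\ge2$, the smallest conditional mutual information bound compatible with this accuracy has worst-case order $\min\{1,d\,n^{-1/m}\}$. Hypothesis-based bounds therefore recover the optimal dependence on $n$ in pairwise learning, but lose a polynomial factor from triplet learning onward, whichever algorithm is used. Our upper and lower bounds match along the entire trade-off between accuracy and information.

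## 1. Introduction

Ranking, metric learning and contrastive learning evaluate a hypothesis on pairs, triplets or longer tuples of samples. Building on (Xu & Raginsky, 2017; Steinke & Zakynthinou, 2020), Dong et al. (2024) developed information-theoretic bounds for all of these settings at once. Their hypothesis-based bounds control the generalization error by the mutual information (MI) or conditional mutual information (CMI) carried by the output. When this information is bounded, the rate is $\sqrt{m/n}$, so the arity $m$ appears to cost only a constant factor.

Such a bound explains learnability only if some accurate algorithm makes it small. In pointwise learning, every VC class has an empirical risk minimizer (ERM) with logarithmic CMI (Steinke & Zakynthinou, 2020). For multivariate losses, the role of the VC dimension is played by the *slicewise* VC dimension, in which all arguments but one are held fixed (Livni & Mansour, 2019; Coregliano & Malliaris, 2024). To our knowledge, it has not been asked whether these classes admit accurate learners with small information.

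The pointwise argument counts loss patterns on the supersample. This fails as soon as $m=2$, because slicewise dimension one already permits exponentially many patterns. Training on a subsample reduces the information, but gives up the optimal accuracy. In this paper, we determine the best possible trade-off. Our contributions are as follows:

- We prove that learning to excess risk $\epsilon$ can force the CMI bound to be $\widetilde\Omega(\Psi(\epsilon)/n)$, where
$$\Psi(\epsilon)\triangleq\min\left\{\frac d{\epsilon^2},\ d\left(\frac d{\epsilon^2}\right)^{1-1/m}\right\}.\tag{1}$$
The same holds for every bound that is valid for all bounded losses simultaneously.
- We give a learner that attains $\widetilde O(\Psi(\epsilon)/n)$ for every loss of slicewise VC dimension $d$. It rests on two structural results: a uniform linearization of the risk, and an entropy bound for the linearized losses.
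- We deduce that, for fixed $d$, the best excess risk that the CMI bound can certify in the worst case is $\widetilde\Theta(n^{-m/(3m-2)})$. This is $n^{-1/2}$ for pairs, $n^{-3/7}$ for triplets and $n^{-2/5}$ for quadruplets, although the true rate is $n^{-1/2}$ in each case.

## 2. Preliminaries

Unless stated otherwise, $m\ge2$ is fixed, $d\ge1$ and $n\ge\max\{m,d\}$. Logarithms are natural, and $\Lambda\triangleq\log(en)$. The positive constants $C,c$ depend only on $m$ and may change between occurrences. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide these constants and powers of $\Lambda$. We write $\nu f=\int f\,\mathrm d\nu$, and $\mathrm{clip}_\lambda$ denotes the projection onto $[-\lambda,\lambda]$. To avoid measurability questions, the instance space $\mathcal Z$ and the hypothesis space $\mathcal W$ are countable, and we fix an enumeration of $\mathcal W$.

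### 2.1. Generalization Error

A possibly randomized algorithm maps $Z=(Z_1,\dots,Z_n)\sim\mu^n$ to $W\in\mathcal W$. Given a loss $\ell:\mathcal W\times\mathcal Z^m\to[0,1]$, write $\ell_w=\ell(w,\cdot)$. Let $\mathsf P_n^m$ and $\mathsf C_n^m$ be the sets of $m$-permutations and $m$-combinations of $[n]$. The population and empirical risks are
$$L(w)=\mu^m\ell_w,\qquad L_Z(w)=\frac1{|\mathsf P_n^m|}\sum_{u\in\mathsf P_n^m}\ell(w,Z_u).$$
Put $L=\mathbb E[L(W)]$, $L_n=\mathbb E[L_Z(W)]$, $\overline{\mathrm{gen}}=L-L_n$ and $L^*=\inf_wL(w)$. An algorithm is *$\epsilon$-accurate* if $L-L^*\le\epsilon$ for every $\mu$.

### 2.2. Supersample Setting

Let $\widetilde Z\in\mathcal Z^{n\times2}$ have i.i.d. entries with law $\mu$. Independent uniform bits $S_1,\dots,S_n$ select the training samples $Z_i=\widetilde Z_i^{S_i}$. We denote by $I^{\widetilde z}$ the mutual information under the conditional law given $\widetilde Z=\widetilde z$.

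**Theorem 2.1.** *(Theorem 3.6 in (Dong et al., 2024), with $k=1$) For every loss with values in $[0,1]$,*
$$|\overline{\mathrm{gen}}|\le\mathcal B\triangleq\frac1{|\mathsf C_n^m|}\sum_{u\in\mathsf C_n^m}\mathbb E_{\widetilde Z}\sqrt{2I^{\widetilde Z}(W;S_u)}.$$

By their Proposition 3.8, $\mathcal B$ is the tightest member of that family of bounds. We state our upper bound for $\mathcal B$, and our lower bounds for the total variation distance
$$\tau\triangleq\mathrm{TV}\Big(\frac1n\sum_{i=1}^nP_{W,Z_i},\ P_W\otimes\mu\Big).$$
This is the largest value of $|\overline{\mathrm{gen}}|$ over $[0,1]$-valued losses that depend on only their first sample. Any quantity that bounds $|\overline{\mathrm{gen}}|$ for all $[0,1]$-valued losses is therefore at least $\tau$. In particular $\mathcal B\ge\tau$, and the same holds for the input-output MI bound in Theorem 3.2 of (Dong et al., 2024).

### 2.3. Slicewise VC Dimension

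A *slice* of a binary loss is a class $\{z_a\mapsto\ell(w,z_{1:m}):w\in\mathcal W\}$, where a position $a\in[m]$ and the other $m-1$ samples are fixed. The *slicewise VC dimension* is the largest VC dimension of a slice. Bounded-degree similarity graphs and convex regions in $\mathbb R^m$ have finite slicewise dimension, although their VC dimension on tuples is infinite (Livni & Mansour, 2019; Coregliano & Malliaris, 2025).

If the slicewise dimension is at most $d$, then by Lemma A.4,
$$\mathbb E\sup_w|L_Z(w)-L(w)|\le C\sqrt{d/n}.\tag{2}$$
Thus ERM is $C\sqrt{d/n}$-accurate. This is the worst-case minimax rate, since pointwise VC classification is a special case.

## 3. Limits of Hypothesis-based Generalization Bounds

### 3.1. Interpolating Algorithms

We first recall the pointwise result.

**Theorem 3.1.** *(Steinke & Zakynthinou, 2020) If $m=1$ and the binary loss class has VC dimension $d$, then some ERM satisfies $I(W;S|\widetilde Z)=O(d\Lambda)$. Consequently, $\mathcal B=\widetilde O(\sqrt{d/n})$.*

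No choice of ERM has this property beyond pointwise learning.

**Proposition 3.2.** *There is a binary loss of slicewise VC dimension one with the following property. Suppose that an algorithm attains zero empirical risk whenever possible. Then $\mathcal B\ge\tau\ge1/8$ for some $\mu$ under which $L^*=0$ and every hypothesis has risk at most $1/n$.*

### 3.2. Arbitrary Algorithms

Proposition 3.2 leaves room for algorithms that add noise or discard data. The next theorem covers all algorithms.

**Theorem 3.3.** *For every $d$, there is a binary loss of slicewise VC dimension at most $d$ such that, for all $n$ and $0<\epsilon\le1/128$, every $\epsilon$-accurate algorithm satisfies*
$$\mathcal B\ge\tau\ge\frac{c\,\Psi(\epsilon)}{n\sqrt\Lambda}\qquad\text{for some }\mu.$$

The hard loss is a 0-1 loss for classifying tuples. For $d=1$, a hypothesis has $r^{m-1}$ free predictions, placed in a grid of side $r$ so that each axis-parallel line meets exactly one of them. No slice detects this freedom, yet at $r\asymp\epsilon^{-2/m}$ an accurate learner must fit a constant fraction of the predictions to its data.

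The fast-rate bound in Theorem 3.10 of (Dong et al., 2024) does not avoid this obstruction. Its admissible constants satisfy $C_1\ge C_2$, so its right-hand side is at least $\sqrt{2L_n}\,\mathcal B$. All hypotheses in our instances have risk at least $7/16$, so $L_n\ge7/16-C\sqrt{d/n}$.

## 4. Learning with Minimal Information

### 4.1. A Matching Upper Bound

Our main result shows that no loss is harder than the one in Theorem 3.3, up to logarithmic factors.

**Theorem 4.1.** *For every binary loss of slicewise VC dimension at most $d$ and every $\epsilon\in(0,1]$, there is an algorithm such that, for all $\mu$,*
$$L-L^*\le\epsilon+C\sqrt{\frac dn},\qquad\mathcal B\le C\Lambda^8\,\frac{\Psi(\epsilon)}n.$$

The algorithm uses $\widetilde O(\Psi(\epsilon))$ samples without restriction, and is differentially private with parameter $\widetilde O(\Psi(\epsilon)/n)$ in the others. For comparison, ERM on a subsample gives $\mathcal B=O(d/(n\epsilon^2))$, which is vacuous at the minimax accuracy.

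### 4.2. Reduction to a Pointwise Problem

Throughout this section, the loss is as in Theorem 4.1. Let $\nu_1,\dots,\nu_m$ be the empirical measures of $m$ independent samples of size $N\le n$, and put $\nu=\nu_1\otimes\dots\otimes\nu_m$. Let $f_{w,a}(z)$ be the integral of $\ell_w$ with its $a$-th argument set to $z$ and every other argument $a'$ drawn from $\nu_{a'}$. Define
$$f_w=\frac1m\sum_{a=1}^mf_{w,a},\qquad b_w=-\frac{m-1}m\,\nu\ell_w.$$
Then $m(b_w+\mu f_w)$ is the first-order expansion of $L(w)$ around $\nu$. It depends on the unknown $\mu$ only through the pointwise loss $f_w\in[0,1]$.

**Theorem 4.2.** *The expansion satisfies*
$$\mathbb E\sup_w\big|L(w)-m(b_w+\mu f_w)\big|\le C\min\left\{\sqrt{\frac dN},\ \frac{d^{3/2}\Lambda^{5/2}}N\right\}.$$

Second-order terms of size $1/N$ are classical when the VC dimension on tuples is finite (Clémençon et al., 2008). Theorem 4.2 needs only the slicewise dimension. The next result identifies the complexity of the resulting pointwise problem, and is the source of the exponent $1-1/m$.

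**Theorem 4.3.** *There is $C_0\ge1$, depending only on $m$, with the following property. For every realization of $\nu$, every list $X$ of at most $n$ points and every $t\in(0,1]$, the space $\mathcal W$ has a partition into at most $\exp(C_0\Lambda^3\Psi(t))$ cells such that $\max_{z\in X}|f_w(z)-f_v(z)|\le t$ whenever $w$ and $v$ share a cell.*

### 4.3. The Learning Algorithm

Choosing among the finest cells in a single step would lose a factor $1/\epsilon$ in the information bound. We instead descend through the scales, clipping each sample's influence to the current scale. For $\delta=2^{-J}$ and $0\le j\le J$, set
$$H=C_0\Lambda^3\Psi(\delta),\qquad N=\lceil H\rceil,\qquad t_j=2^{-j},\qquad H_j=H\delta/t_j.$$
Since $t\Psi(t)$ is non-increasing, $H_j\ge C_0\Lambda^3\Psi(t_j)\ge\Lambda$. If $(m+1)N>n/2$, the algorithm is ERM. Otherwise it proceeds as follows.

1. Build $\nu$ from the first $mN$ samples. Let $X$ be the next $N$ samples, and let $\hat\mu$ be the empirical measure of the remaining $n'\ge n/2$ samples.
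2. Using only $\nu$ and $X$, form the partition $\mathcal P_j$ of Theorem 4.3 at each scale $t_j$. Put $\mathcal V_0=\mathcal W$.
3. For $j=1,\dots,J$, let $v$ be the first element of $\mathcal V_{j-1}$. Give each nonempty set $A=\mathcal V_{j-1}\cap P$, with $P\in\mathcal P_j$, the score
$$s_j(A)=\inf_{w\in A}\left\{b_w+\hat\mu\,\mathrm{clip}_{5t_{j-1}}(f_w-f_v)\right\}.$$
Draw $\mathcal V_j=A$ with probability proportional to $\exp(-H_js_j(A)/\delta)$.
4. Output the first minimizer of $b_w$ in $\mathcal V_J$. It exists because $b_w$ takes finitely many values.

## 5. Comparison across Learning Paradigms

Since $\Psi(\sqrt{d/n})=\min\{n,dn^{1-1/m}\}$, Theorems 3.3 and 4.1 immediately give the information cost of minimax accuracy.

**Corollary 5.1.** *Every binary loss of slicewise VC dimension at most $d$ has a $C\sqrt{d/n}$-accurate algorithm with $\sup_\mu\mathcal B=\widetilde O(\min\{1,dn^{-1/m}\})$. For some such loss, whenever $A\ge1$ and $A\sqrt{d/n}\le1/128$, every $A\sqrt{d/n}$-accurate algorithm has $\sup_\mu\mathcal B=\widetilde\Omega(A^{-2}\min\{1,dn^{-1/m}\})$.*

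The generalization error starts to decay at $n\approx d$. In the worst case, the bound of a rate-optimal learner starts to decay only at $n\approx d^m$, up to logarithmic factors. One may instead give up accuracy to minimize the risk guarantee $L_n+\mathcal B$ itself.

**Corollary 5.2.** *For fixed $d$, with $\ell$ ranging over binary losses of slicewise VC dimension at most $d$ and $\mathcal A$ over algorithms,*
$$\sup_\ell\ \inf_{\mathcal A}\ \sup_\mu\ (L_n+\mathcal B-L^*)=\widetilde\Theta\big(n^{-m/(3m-2)}\big).$$

| Paradigm | Minimax excess risk | Least $\mathcal B$ at that accuracy | Best certified excess risk |
|---|---|---|---|
| Pairwise | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| Triplet | $n^{-1/2}$ | $n^{-1/3}$ | $n^{-3/7}$ |
| Quadruplet | $n^{-1/2}$ | $n^{-1/4}$ | $n^{-2/5}$ |
| Order $m$ | $n^{-1/2}$ | $n^{-1/m}$ | $n^{-m/(3m-2)}$ |

Table 1: Worst-case rates for fixed $d$, up to logarithmic factors.

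## 6. Conclusion

We determined, up to logarithmic factors, how small a hypothesis-based bound can be for an accurate $m$-wise learner. The arity changes only the constant in the statistical rate, but it changes the exponent in the information bound. Our lower bounds do not apply to the prediction-based bounds of (Dong et al., 2024), which depend on the particular loss. We have not optimized the logarithms or the dependence of the constants on $m$, and our algorithm is not computationally efficient. The optimal value of the total CMI $I(W;S|\widetilde Z)$ at a given accuracy remains open.

## A. Prerequisite Lemmas

We use symmetrization, the inequalities of Hoeffding, Bernstein and Chernoff, and the following standard facts; see (Boucheron et al., 2013).

**Lemma A.1.** *(i) A binary class of VC dimension at most $d$ has at most $(n+1)^d\le e^{d\Lambda}$ patterns on any list of at most $n$ points.*

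*(ii) For such a class and the empirical measure $\mu_N$ of $N$ i.i.d. samples, $\mathbb E\sup_f|\mu_Nf-\mu f|\le C\sqrt{d/N}$.*

*(iii) For a finite set of vectors $V$ and independent uniform signs $\sigma$, $\mathbb E\max_{v\in V}|\langle\sigma,v\rangle|\le\max_{v\in V}\|v\|_2\sqrt{2\log(2|V|)}$.*

**Lemma A.2.** *(McSherry & Talwar, 2007) Let $\pi\propto e^{-\beta s}$, with $\beta>0$, be a distribution on at most $e^H$ points. Then $\pi s\le\min s+H/\beta$. If every score changes by at most $\Delta$, then every log-probability changes by at most $2\beta\Delta$.*

*Proof.* The quantity $\beta\,\pi s$ equals the entropy of $\pi$ minus $\log\sum e^{-\beta s}$, and so is at most $H+\beta\min s$. For the second claim, each weight and the normalizer change by a factor of at most $e^{\beta\Delta}$. ∎

**Lemma A.3.** *If $e^{-\xi}Q\le P\le e^\xi Q$, then $D(P\,\|\,Q)\le\xi^2/2$.*

*Proof.* By Hoeffding's lemma, $1=\mathbb E_P\,e^{-\log(\mathrm dP/\mathrm dQ)}\le e^{-D(P\|Q)+\xi^2/2}$. ∎

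**Lemma A.4.** *(cf. Livni & Mansour, 2019) Inequality (2) holds.*

*Proof.* Let $\nu_1,\dots,\nu_m$ be the empirical measures of disjoint blocks of size $\lfloor n/m\rfloor$. Then $L_Z(w)$ is the average of $(\nu_1\otimes\dots\otimes\nu_m)\ell_w$ over all reorderings of $Z$. By Jensen's inequality, it suffices to treat one ordering. Replace $\nu_a$ by $\mu$ one position at a time. The $a$-th difference is an average of deviations of slices, with weights independent of block $a$. Lemma A.1(ii) bounds its expected supremum. ∎

## B. Omitted Proofs in Section 3

### B.1. Proof of Proposition 3.2

A sample is a pair $(v,y)\in\mathbb N\times\{\pm1\}$, and a hypothesis is a sign sequence that is eventually $+1$. Put
$$\ell(w,z_{1:m})=\mathbb 1\{v_1=v_2,\ w_{v_1}\ne y_1\}.$$
Each slice depends on at most one bit of $w$. For $\theta\in\{\pm1\}^n$, let $\mu_\theta$ draw $v$ uniformly from $[n]$ and set $y=\theta_v$. Then $L^*=0$, and $L(w)\le1/n$ for all $w$.

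Draw $\theta$ uniformly. Let $N_v$ count the training samples with tag $v$, and let $\alpha_v=\mathbb E[W_v\theta_v\mid v_1,\dots,v_n]$. Independence gives $\alpha_v=0$ if $N_v=0$, and interpolation gives $\alpha_v=1$ if $N_v\ge2$. Testing $\tau$ with the function $(w,(v,y))\mapsto w_vy\in\{\pm1\}$ yields
$$2\,\mathbb E_\theta\tau\ge\frac1n\sum_{v=1}^n\mathbb E[(N_v-1)\alpha_v]=\mathbb E(N_1-1)_+=\Big(1-\frac1n\Big)^n\ge\frac14.$$
Hence some $\theta$ has $\tau\ge1/8$. ∎

### B.2. Proof of Theorem 3.3

**The loss.** Fix an integer $r\ge1$, and put $q=\lceil r/d\rceil$, $\Gamma=[r]^{m-1}$ and $K=dr^{m-1}$. For $s\in\mathbb Z_q$, let $\Gamma_s$ consist of the points of $\Gamma$ whose coordinates sum to $s$ modulo $q$. Each axis-parallel line meets $\Gamma_s$ in at most $\lceil r/q\rceil\le d$ points. Therefore
$$|\Gamma_s|\le D\triangleq r^{m-2}\lceil r/q\rceil\le2r^{m-1}/q.$$
A sample is $z=(g,s,v,y)\in[d]\times\mathbb Z_q\times[r]\times\{\pm1\}^\Gamma$, and a hypothesis is $w\in\{\pm1\}^{[d]\times\Gamma}$. Given $z_{1:m}$, put $x=(v_2,\dots,v_m)$. The hypothesis predicts $w_{g_1,x}$ if $x\in\Gamma_{s_1}$, and $+1$ otherwise. The loss is one exactly when this prediction differs from $y_{1,x}$.

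A slice in the first argument depends on the $d$ bits $w_{\cdot,x}$. In any other slice, $x$ runs along a line, so again at most $d$ bits matter. Every slice thus has at most $2^d$ functions.

To obtain one loss for all $r$, take the disjoint union of these instance spaces. A hypothesis has one component for each $r$, all but finitely many of which are identically $+1$. Tuples that mix different values of $r$ have loss zero. Every slice still has at most $2^d$ functions. The rest of the proof uses a single component.

**The distributions.** Put $\gamma=1/(8\sqrt D)$, and let $\theta\in[-\gamma,\gamma]^{[d]\times\Gamma}$. Under $\mu_\theta$, the variables $g,s,v$ are independent and uniform. Given these, the signs $y_x$ are independent, with mean $\theta_{g,x}$ for $x\in\Gamma_s$ and mean zero otherwise. Then
$$L(w)=\frac12-\frac{\langle w,\theta\rangle}{2qK},\qquad L(w)-L^*=\frac{\|\theta\|_1-\langle w,\theta\rangle}{2qK}.$$
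With $\epsilon'=128\epsilon\le1$, choose
$$r=\left\lfloor\min\left\{(1/\epsilon'^2)^{1/(m-1)},\ (d/\epsilon'^2)^{1/m}\right\}\right\rfloor.$$
This gives $K\ge2^{1-m}\Psi(\epsilon')\ge c\Psi(\epsilon)$. It also gives
$$q^2D\le2qr^{m-1}\le4\max\{r^{m-1},r^m/d\}\le4/\epsilon'^2,$$
which is equivalent to $\epsilon\le\gamma/(8q)$. Draw $\theta$ uniformly, so that $\mathbb E\|\theta\|_1=K\gamma/2$. Accuracy implies
$$\mathbb E\langle W,\theta\rangle\ge K\gamma/2-2qK\epsilon\ge K\gamma/4.\tag{3}$$

**Accuracy forces correlation.** This step is the fingerprinting argument of (Bun et al., 2014; Dwork et al., 2015), with weights as in (Kamath et al., 2019). Define
$$T_\theta(w,z)=\sum_{x\in\Gamma_s}\frac{1-\theta_{g,x}^2/\gamma^2}{1-\theta_{g,x}^2}\,w_{g,x}\,(y_x-\theta_{g,x}).$$
For $e=(g,x)$, the function $G_e(\theta)=\mathbb E[W_e\mid\theta]$ is a polynomial. Differentiating the likelihood gives
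$$\partial_eG_e=\sum_{i=1}^n\mathbb E\left[W_e\,\mathbb 1\{g_i=g,\ x\in\Gamma_{s_i}\}\,\frac{y_{i,x}-\theta_e}{1-\theta_e^2}\,\middle|\,\theta\right].$$
Integration by parts gives $\mathbb E[(1-\theta_e^2/\gamma^2)\,\partial_eG_e]=2\gamma^{-2}\,\mathbb E[\theta_eG_e]$. Summing over $e$ and using (3),
$$\sum_{i=1}^n\mathbb E\,T_\theta(W,Z_i)=\frac2{\gamma^2}\,\mathbb E\langle W,\theta\rangle\ge\frac K{2\gamma}=4K\sqrt D.\tag{4}$$

**Correlation forces total variation.** Fix $\theta$ and $w$, and let $T=T_\theta(w,z)$ with $z\sim\mu_\theta$. Given $(g,s)$, this is a sum of at most $D$ independent centered terms, each with range of length at most two. Hence $\mathbb ET=0$, and $\mathbb Ee^{\eta T}\le e^{\eta^2D/2}$ for all $\eta\in\mathbb R$. Taking $\lambda=\sqrt{2D\Lambda}$ and $\eta=\lambda/D$, we obtain
$$\mathbb Ee^{\eta(\pm T-\lambda)_+}\le1+e^{-\lambda^2/(2D)}\le1+1/n.$$
This has two consequences. First,
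$$\mathbb E\,\mathrm{clip}_\lambda T\le\mathbb E(-T-\lambda)_+\le1/(\eta n).$$
Second, by Jensen's inequality and a sum over the $2^K$ values of $w$,
$$\mathbb E\max_w\sum_{i=1}^n\big(T_\theta(w,Z_i)-\lambda\big)_+\le\frac{K\log2+1}\eta.$$
Now $T\le\mathrm{clip}_\lambda T+(T-\lambda)_+$, and $\mathrm{clip}_\lambda T$ has range of length at most $2\lambda$. Since $1/\eta\le\sqrt D$, the definition of $\tau$ gives
$$\sum_{i=1}^n\mathbb E[T_\theta(W,Z_i)\mid\theta]\le2\lambda n\tau+\frac{K\log2+2}\eta\le2\lambda n\tau+3K\sqrt D.$$
Averaging over $\theta$ and comparing with (4) yields $\mathbb E_\theta\tau\ge K/(2n\sqrt{2\Lambda})$. As $K\ge c\Psi(\epsilon)$, the theorem follows. ∎

## C. Omitted Proofs in Sections 4 and 5

### C.1. A Row-wise Partition Lemma

Evaluating the losses on a product of $m$ lists, of lengths $n_1,\dots,n_m\le n$, gives a family $\mathcal M$ of binary arrays. Its restriction to each axis-parallel line has VC dimension at most $d$. We write entries as $M(i,x)$, where $i\in[n_1]$ and $x\in[n_2]\times\dots\times[n_m]$.

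By Lemma A.1(i), the restrictions of all differences $M-M'$ to all lines in a given direction form a set of at most
$$n^{m-1}e^{2d\Lambda}<e^{(m+1)d\Lambda}\tag{5}$$
vectors.

**Lemma C.1.** *For every integer $k\ge1$, the family $\mathcal M$ has a partition into at most $\exp(d\Lambda k^{m-1})$ cells such that any $M,M'$ in one cell satisfy*
$$\operatorname{avg}_x|M(i,x)-M'(i,x)|\le Cd\Lambda/k\qquad\text{for every }i.$$

*Proof.* Put $\eta=8(m+1)d\Lambda/k$. For each position $a\ge2$, draw a list $K_a$ of $k$ independent uniform indices in $[n_a]$. A binary vector of mean $p>\eta$ has mean below $p/2$ on $K_a$ with probability at most $e^{-kp/8}\le e^{-(m+1)d\Lambda}$. By (5), we can therefore fix $K_a$ so that
$$\operatorname{avg}_{[n_a]}h\le2\operatorname{avg}_{K_a}h+\eta$$
for every restriction $h$ of an array $|M-M'|$ to a line in direction $a$. Applying this for $a=2,\dots,m$ in turn gives
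$$\operatorname{avg}_x|M-M'|(i,x)\le2^{m-1}\operatorname{avg}_{x\in K_2\times\dots\times K_m}|M-M'|(i,x)+(2^{m-1}-1)\eta.$$
Group the arrays by their restrictions to $[n_1]\times K_2\times\dots\times K_m$. Within a cell, the first term on the right vanishes. This set is a union of at most $k^{m-1}$ lines, each carrying at most $e^{d\Lambda}$ patterns. ∎

### C.2. Proof of Theorem 4.2

Put $\Delta_a=\mu-\nu_a$. Telescoping twice gives
$$\mu^m-\nu-\sum_{a}\nu_1\otimes\dots\otimes\Delta_a\otimes\dots\otimes\nu_m=\sum_{a<a'}\Theta_{a,a'}.$$
Here $\Theta_{a,a'}$ has factors $\Delta_a$ and $\Delta_{a'}$ in positions $a$ and $a'$, the factor $\nu_j$ in every other position $j<a'$, and the factor $\mu$ in positions $j>a'$. The left side integrates $\ell_w$ to $L(w)-m(b_w+\mu f_w)$.

The factors of $\Theta_{a,a'}$ outside $\{a,a'\}$ are probability measures independent of $(\nu_a,\nu_{a'})$. By Jensen's inequality, it suffices to bound $\mathbb E\sup_w|(\Delta_1\otimes\Delta_2)\ell_w|$ when $m=2$. Writing $\Delta_2=\mu-\nu_2$ and applying Lemma A.1(ii) to each part gives the bound $C\sqrt{d/N}$.

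For the other bound, symmetrize in the two samples successively:
$$\mathbb E\sup_w|(\Delta_1\otimes\Delta_2)\ell_w|\le\frac4{N^2}\,\mathbb E\max_{M\in\mathcal M}|\sigma^\top M\sigma'|.\tag{6}$$
Here $\mathcal M$ is the family of $N\times N$ loss matrices, and $\sigma,\sigma'$ are independent vectors of uniform signs. Condition on the samples.

Apply Lemma C.1 with $k=2^j$, fix a representative of each cell, and let $M_j$ represent the cell of $M$. Put $M_{-1}=0$. Once $2^j>Cd\Lambda N$, the cells are singletons. Since $d,N\le n$, each $M$ is thus a sum of at most $C\Lambda$ increments $h=M_j-M_{j-1}$. At level $j$, there are at most $\exp(2d\Lambda2^j)$ possible increments, and each satisfies
$$\|h\|_F^2\le Cd\Lambda N^22^{-j}.$$
For $j=0$ this is trivial, and for $j\ge1$ it follows by comparing both representatives with $M$.

The nonzero rows of all increments lie in a set $V$ of at most $N(e^{d\Lambda}+1)^2$ vectors. Let $\Xi=\max_{v\in V}|\langle v,\sigma'\rangle|/\|v\|_2$, with $\Xi=0$ if $V$ is empty. Lemma A.1(iii) gives $\mathbb E\,\Xi\le C\sqrt{d\Lambda}$. Summing over rows gives $\|h\sigma'\|_2\le\Xi\|h\|_F$. Applying Lemma A.1(iii) again, with $\sigma'$ fixed, shows that level $j$ contributes
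$$\mathbb E_\sigma\max_h|\sigma^\top h\sigma'|\le C\,\Xi\,N\sqrt{d\Lambda2^{-j}}\sqrt{d\Lambda2^j}=C\,\Xi\,Nd\Lambda.$$
Averaging over $\sigma'$ and summing over the levels bounds the expectation on the right of (6) by $CNd^{3/2}\Lambda^{5/2}$. ∎

### C.3. Proof of Theorem 4.3

It suffices to treat $f_{w,1}$, because the common refinement of the partitions for the $m$ positions works for $f_w$. Form $\mathcal M$ from $X$ and the samples defining $\nu_2,\dots,\nu_m$. The values of $f_{w,1}$ on $X$ are then the row means $\overline M(i)=\operatorname{avg}_xM(i,x)$. We approximate them by Maurey's sampling method (Pisier, 1981).

Take the partition of Lemma C.1 with parameter $k$, and fix a representative in each cell. For an array $M$ with representative $M_0$, put $h=M-M_0$. Every row of $h$ has mean square at most $\rho=Cd\Lambda/k$. Sample $R=k^{m-1}$ independent uniform columns. By Bernstein's inequality and a union bound over at most $n$ rows, some choice $x_1,\dots,x_R$, depending on $M$, satisfies
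$$\max_i\Big|\overline M(i)-\overline M_0(i)-\frac1R\sum_{j=1}^Rh(i,x_j)\Big|\le C\Big(\sqrt{\frac{\rho\Lambda}R}+\frac\Lambda R\Big)\le C'\Lambda\sqrt d\,k^{-m/2}.$$
Here $C'\ge1$ depends only on $m$, and we used $m-1\ge m/2$.

Refine the partition according to the sequence of vectors $(h(\cdot,x_j))_{j\le R}$. By (5), the refinement has at most $\exp((m+2)d\Lambda k^{m-1})$ cells. Within a cell, row means differ by at most $2C'\Lambda\sqrt d\,k^{-m/2}$. The choice $k=\lceil(2C'\Lambda\sqrt d/t)^{2/m}\rceil$ makes this at most $t$. The logarithm of the number of cells is then at most $C\Lambda^3d(d/t^2)^{1-1/m}$.

For the other term in (1), sample $R=\lceil C\Lambda/t^2\rceil$ columns of $M$ itself. By Hoeffding's inequality, some choice approximates all row means within $t/2$. Grouping the arrays by these column vectors gives at most $\exp(Cd\Lambda^2/t^2)$ cells. We use the smaller of the two partitions. ∎

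### C.4. Proof of Theorem 4.1

We show that the algorithm of Section 4.3 satisfies
$$L-L^*\le C\Lambda^2\delta+C\sqrt{d/n},\qquad\mathcal B\le C\Lambda H/n.\tag{7}$$
The theorem follows by taking the largest $\delta=2^{-J}$ with $C\Lambda^2\delta\le\epsilon$, because then $\Psi(\delta)\le C\Lambda^4\Psi(\epsilon)$.

If $(m+1)N>n/2$, then (7) follows from (2) and $\mathcal B\le\sqrt{2m\log2}\le CH/n$. Assume the opposite case. Since $H\delta=H_0\ge1$, we have $2^J\le H\le n$, and so $J\le2\Lambda$.

**Information.** Fix the first $(m+1)N$ samples, and change one of the others. Given $\mathcal V_{j-1}$, each score $s_j(A)$ changes by at most $10t_{j-1}/n'\le40t_j/n$. By Lemma A.2, each log-probability at step $j$ changes by at most
$$2\cdot\frac{H_j}\delta\cdot\frac{40t_j}n=\frac{80H}n.$$
The probability of every output therefore changes by a factor of at most $e^\xi$, where $\xi=80JH/n$.

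Suppose that $u$ avoids the first $(m+1)N$ indices, and fix $\widetilde z$. After averaging over the other selectors, the laws of $W$ given any two values of $S_u$ are within a factor $e^{m\xi}$ of each other. Each is thus within that factor of their mixture, and Lemma A.3 gives $\sqrt{2I^{\widetilde z}(W;S_u)}\le m\xi$.

The remaining sets $u$ form a fraction at most $m(m+1)N/n$ of $\mathsf C_n^m$, and each has $I^{\widetilde z}(W;S_u)\le m\log2$. This proves the second inequality in (7).

**Clipping has small bias.** We claim that, with probability at least $1-1/n$, the following holds for all $0\le j\le J$ and all $w,v\in\mathcal W$:
$$\max_X|f_w-f_v|\le t_j\quad\Longrightarrow\quad\hat\mu\big(|f_w-f_v|-5t_j\big)_+\le\kappa\triangleq40(J+1)\delta.\tag{8}$$

Generate the last $N+n'$ samples by randomly permuting an i.i.d. list, and condition on this list and on $\nu$. Then $X$ occupies a uniformly random $N$-subset of its positions. The empirical measure $\bar\mu$ of the list satisfies $\hat\mu\le2\bar\mu$.

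For each $0\le i\le J$, apply Theorem 4.3 to the whole list at scale $t_i$, and fix a representative of each cell. These choices do not depend on the permutation. For two representatives $w',v'$, consider the set $\{|f_{w'}-f_{v'}|>3t_i\}$. If its $\bar\mu$-measure exceeds $4H_i/N$, then $X$ misses it with probability at most $e^{-4H_i}$. There are at most $e^{2H_i}$ pairs. Hence $X$ meets all these sets, at all scales, except with probability at most $(J+1)e^{-2\Lambda}\le1/n$.

On this event, let $\max_X|f_w-f_v|\le t_j$ and $i\le j$. The representatives of $w$ and $v$ at scale $t_i$ differ by at most $3t_i$ on $X$. The set on which they differ by more therefore has $\bar\mu$-measure at most $4H_i/N$. Returning to $w$ and $v$,
$$\hat\mu\{|f_w-f_v|>5t_i\}\le8H_i/N\le8\delta/t_i.$$
Integrating this tail bound over the intervals $[5t_i,10t_i]$, for $0\le i\le j$, proves (8).

**Accuracy.** Put $F(w)=b_w+\hat\mu f_w$ and $F(A)=\inf_{w\in A}F(w)$. Fix data for which (8) holds. The functions indexed by $\mathcal V_{j-1}$ differ by at most $t_{j-1}$ on $X$. Every candidate $A$ at step $j$ therefore satisfies
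$$|s_j(A)+\hat\mu f_v-F(A)|\le\kappa.$$
There are at most $e^{H_j}$ candidates, and they partition $\mathcal V_{j-1}$. By Lemma A.2,
$$\mathbb E[F(\mathcal V_j)\mid Z,\mathcal V_{j-1}]\le F(\mathcal V_{j-1})+\delta+2\kappa.$$
For every $w\in\mathcal V_J$, the choice of $W$ gives $b_W\le b_w$, and (8) gives $\hat\mu|f_W-f_w|\le5\delta+\kappa$. Thus $F(W)\le F(\mathcal V_J)+5\delta+\kappa$. When (8) fails, we still have $F(W)-\inf F\le2$. Altogether,
$$\mathbb E[F(W)-\inf F]\le C\Lambda^2\delta+2/n.\tag{9}$$

It remains to compare $mF$ with the population risk. Since $N\ge\Lambda^3\Psi(\delta)$ and $m\ge2$, either $N\ge d/\delta^2$ or $N\ge\Lambda^3d^{3/2}/\delta$. In both cases, the error in Theorem 4.2 is at most $C\delta$. Moreover, $f_w$ is an average of slice functions with weights independent of $\hat\mu$, so Lemma A.1(ii) gives $\mathbb E\sup_w|\hat\mu f_w-\mu f_w|\le C\sqrt{d/n}$. Hence
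$$\mathbb E\sup_w|L(w)-mF(w)|\le C\delta+C\sqrt{d/n}.$$
Together with (9), this proves the first inequality in (7). ∎

### C.5. Proof of Corollary 5.2

Put $p=2-2/m\ge1$, so that $1/(1+p)=m/(3m-2)$. Theorem 2.1 gives $L_n+\mathcal B-L^*\le L-L^*+2\mathcal B$. The upper bound follows from Theorem 4.1 with $\epsilon=n^{-1/(1+p)}$.

For the lower bound, take the loss of Theorem 3.3 with $d=1$. Suppose that $L_n+\mathcal B-L^*\le\epsilon\le1/128$ for all $\mu$. By Theorem 2.1, the algorithm is $\epsilon$-accurate. By (2), it also satisfies $\mathcal B\le\epsilon+L-L_n\le\epsilon+C/\sqrt n$. Theorem 3.3 now gives
$$\epsilon+\frac C{\sqrt n}\ge\frac{c\,\epsilon^{-p}}{n\sqrt\Lambda}.$$
So either $\epsilon^{1+p}\ge c/(n\sqrt\Lambda)$ or $\epsilon^{2p}\ge c/(n\Lambda)$. Since $2p\ge1+p$, both cases imply $\epsilon^{1+p}\ge c/(n\Lambda)$. ∎

## D. Additional Discussions

### D.1. Real-valued Losses

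Theorem 4.1 also holds for $[0,1]$-valued losses whose slices have pseudo-dimension at most $d$. The learner attaches to each sample an independent threshold $U_i$, uniform on $\{0,1/n,\dots,(n-1)/n\}$, and uses the binary loss $\mathbb 1\{\ell(w,z_{1:m})>U_1\}$. This loss has slicewise VC dimension at most $d$, and changes each population risk by at most $1/n$. The likelihood-ratio bound in Appendix C.4 holds for all values of the thresholds, so it survives averaging over them.

### D.2. Additional Related Works

**Limits of information-theoretic bounds** have been established in stochastic convex optimization (Livni, 2023; Attias et al., 2024). The work closest to Theorem 3.3 is (Voitovych et al., 2025). It shows that $\Omega(1/\epsilon^2)$ samples can be traced in Euclidean problems, whereas pointwise VC classes can be learned with only $O(d\log^2n)$ traceable samples. Our passage from correlation to total variation follows the same pattern as their subgaussian tracing argument. The exponents $2-2/m$ approach the convex exponent as the arity grows. More recently, Hanneke & Wang (2026) study evaluated CMI for pointwise VC learning, and Yueksel (2026) proves a trade-off for loss-difference CMI.

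**High-arity learning theory** connects the slicewise dimension to uniform convergence (Livni & Mansour, 2019), and to PAC learnability and packing (Coregliano & Malliaris, 2024; 2025). Coregliano & Opich (2026) study sample compression in this setting. Counting patterns line by line, as in Lemma C.1, is familiar from this literature. Our argument also needs the approximation to hold in every row simultaneously. The expansion in Theorem 4.2 is a form of the decomposition of (Hoeffding, 1948).

**Private learning with public data** provides the template for our algorithm. Alon et al. (2019) build a cover from public samples and select from it with the exponential mechanism, and Ullah et al. (2024) extend this to fat-shattering classes. Chaining has been used for private query release (Błasiok et al., 2019). Theorems 4.2 and 4.3 make this template available for multivariate losses, and clipping at every scale yields a cost that matches the lower bound.
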